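# W-MAPPINGS OF COMMUTING NONEXPANSIVE MAPPINGS IN HILBERT SPACES WITHOUT A COMMON FIXED POINT ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_1,T_2,\dots$ be commuting nonexpansive self-mappings of a closed convex subset of a Hilbert space, with $\{T_kx\}$ bounded for some $x$, and let $W$ be their W-mapping with weights $0<\lambda_k\le b<1$. Without assuming that any fixed point exists, we prove that $T_kW^nx-W^nx$ converges in the Cesàro mean square sense to the drift of $T_k$. We deduce a nonlinear Choquet–Deny theorem: all the $T_k$ act as translations on the orbit of a fixed point of $W$. In particular, if each $T_k$ has approximate fixed points, then every fixed point of $W$ is a common fixed point. For finite commuting families, we extend the last statement to 2-uniformly convex Banach spaces and prove the Hilbert space inequality $\|T_1\cdots T_mx-x\|\le\|\sum_i(T_ix-x)\|$. An application to hybrid viscosity methods and three examples are included.

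**Keywords.** Choquet–Deny theorem; Commuting nonexpansive mappings; Minimal displacement; Viscosity approximation method; W-mapping.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We write $\mathrm{Fix}(T)$ for its fixed point set, and say that $T$ has approximate fixed points if $\inf_{y\in C}\|Ty-y\|=0$.

Given nonexpansive mappings $T_k:C\to C$ and weights $0<\lambda_k\le b<1$, put
$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\lambda_k)I+\lambda_kT_kU_{n,k+1}\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$
In 2001, Shimoji and Takahashi [15] showed, in any strictly convex Banach space, that $W=\lim_nW_n$ exists and
$$\mathrm{Fix}(W)=\bigcap_{k\ge1}\mathrm{Fix}(T_k),\tag{1.1}$$
provided that the right-hand side is nonempty. Bruck [4] had obtained the analogue for convex combinations under the same hypothesis.

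In 2008, Yao, Liou and Chen [18] used (1.1) to extend the viscosity methods of Moudafi [12] and of Marino and Xu [11] to infinite families. In 2022, Cheng [5] studied the hybrid algorithms
$$x_n=\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nRx_n,\tag{1.2}$$
$$z_{n+1}=\alpha_n\gamma f(z_n)+\beta_nz_n+((1-\beta_n)I-\alpha_nA)W_nRz_n.\tag{1.3}$$
Here $f$ is a Meir–Keeler contraction, $A$ is strongly positive, and $R$ is composed of two resolvents and a forward step, whose parameters may vary with $n$. Recently, Sulaver [16] treated variable weights and obtained convergence rates. All these results assume a common solution, and their proofs measure distances to it.

Can $W$ have a fixed point when the family has none? For unrelated mappings it can, as two different constant mappings show. However, all the operators in the numerical examples of [5] commute, and for commuting families the question is less clear. If $C$ is bounded, Browder's theorem [3] supplies a common fixed point. If $C$ is unbounded, translations may cancel: on the real line, $T_1s=s-\lambda_2$, $T_2s=s+1$ and $T_k=I$ for $k\ge3$ give $W=I$.

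**Question.** For a commuting family, is such a cancellation the only way in which (1.1) can fail?

The closest results known to us concern linear or affine mappings. A fixed point of a proper convex combination of commuting linear contractions is fixed by each of them [8]. This is a form of the Choquet–Deny theorem [7]; see [2] for recent developments. For affine isometries, the corresponding fact is that the reduced first cohomology of an abelian group comes from the trivial representation; see [14]. For general nonexpansive mappings, Bauschke and Moursi [1] determined the closure of the displacement range of a convex combination, but this does not identify the individual displacements at a fixed point. The difficulty in the nonlinear case is that $W$ need not commute with the $T_k$, so $\mathrm{Fix}(W)$ is not evidently invariant.

We answer the question affirmatively in Hilbert spaces under the condition
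$$a(x):=\sup_k\|T_kx-x\|<\infty\quad\text{for some, and hence every, }x\in C.\tag{B}$$
This condition ensures that $W$ exists. It holds for finite families and for families with a common fixed point. The answer follows from an ergodic theorem valid for every orbit of $W$. In its proof, a random orbit of the family replaces the missing common fixed point. The comparison is in the spirit of Chernoff's $\sqrt n$ estimate [6], and Hájek's projection inequality [10] shows that its leading error term is entirely accounted for by the variance of the random orbit.

Section 2 collects the tools. Section 3 contains the ergodic theorem, the description of $\mathrm{Fix}(W)$, and two results for finite families. Section 4 applies the description to (1.2) and (1.3), and Section 5 gives examples.

## 2. Preliminaries

Put $\pi_0=1$ and $\pi_k=\lambda_1\cdots\lambda_k$. We write $u_n\Rightarrow u$ if $\frac1N\sum_{n<N}\|u_n-u\|^2\to0$. This convergence is preserved by finite linear combinations and index shifts, and it implies $\frac1N\sum_{n<N}\|u_n-u\|\to0$.

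**Lemma 2.1.** [13] *Let $T:C\to C$ be nonexpansive. The strong limit $d(T)=\lim_nT^nx/n$ exists, does not depend on $x\in C$, and satisfies $\langle Ty-y-d(T),d(T)\rangle\ge0$ for all $y\in C$.*

This is Pazy's theorem applied to $TP_C$, where $P_C$ is the metric projection: the limit is the element of least norm of the convex set $\overline{(TP_C-I)(H)}$. We call $d(T)$ the *drift* of $T$. Since $\|d(T)\|\le\|Ty-y\|$, the drift vanishes when $T$ has approximate fixed points.

**Lemma 2.2.** *Under* (B), *the limits $U_k=\lim_nU_{n,k}$ exist uniformly on bounded sets and are nonexpansive. Moreover,*
$$W=U_1,\qquad U_k=(1-\lambda_k)I+\lambda_kT_kU_{k+1},\qquad \|U_ky-y\|\le\frac{b}{1-b}\,a(y).$$

*Proof.* For $n\ge k-1$ we have $\|U_{n+1,k}y-U_{n,k}y\|\le\lambda_k\cdots\lambda_{n+1}a(y)$. Also $a(y)\le a(x)+2\|x-y\|$. Sum the geometric series and pass to the limit in the recursion. □

Let $\Lambda$ be the group of finitely supported integer sequences, with basis $e_1,e_2,\dots$. Put $s_0=0$ and $s_j=e_1+\dots+e_j$. Let $\tau,\tau_1,\tau_2,\dots$ be independent random nonnegative integers with the common law $P(\tau\ge j)=\pi_j$, and put $Z_n=s_{\tau_1}+\dots+s_{\tau_n}$. The next lemma is a classical form of the Choquet–Deny theorem.

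**Lemma 2.3.** *If $g:\Lambda\to H$ is bounded and $z\in\Lambda$, then $Eg(Z_n+z)-Eg(Z_n)\to0$.*

*Proof.* The elements $z$ for which this holds for every $g$ form a subgroup, so we may take $z=s_j$. The law of $s_\tau$ is a mixture $t\nu+(1-t)\nu'$, where $t>0$ and $\nu$ is uniform on $\{0,s_j\}$. Given that $r$ of the $n$ steps are drawn from $\nu$, the variable $Z_n$ is the sum of $\beta s_j$ and an independent variable, where $\beta$ is binomial with parameters $(r,\frac12)$. The $\ell^1$ distance between the laws of $\beta$ and $\beta+1$ is $2^{1-r}\binom r{\lfloor r/2\rfloor}$, which tends to $0$. Finally, $r\to\infty$ in probability. □

**Lemma 2.4.** [10] *If $X$ is a square integrable $H$-valued function of $\tau_1,\dots,\tau_N$, then*
$$\mathrm{Var}\,X:=E\|X-EX\|^2\ge\sum_{i=1}^N\mathrm{Var}\,E[X\mid\tau_i].$$

Indeed, the variables $E[X\mid\tau_i]-EX$ are the projections of $X-EX$ onto mutually orthogonal subspaces.

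**Lemma 2.5.** [9] *Let $\{u_n\}$ be a bounded sequence in $H$.*

(i) *If $V:H\to H$ is nonexpansive and $u_n-Vu_n\to0$, then every weak cluster point of $\{u_n\}$ is fixed by $V$.*

(ii) *The function $y\mapsto\limsup_n\|u_n-y\|$ has a unique minimizer.*

## 3. Main Results

**Lemma 3.1.** *Let $S,T:C\to C$ be commuting nonexpansive mappings, and let $y\in C$.*

(i) *For every integer $L\ge1$,*
$$\Big\|\frac{T^LSy-Sy}{L}-d(T)\Big\|^2\le\frac{\|T^Ly-y\|^2}{L^2}-\|d(T)\|^2 .$$
*The right-hand side does not depend on $S$ and tends to $0$ as $L\to\infty$.*

(ii) $\langle Ty-y-d(T),d(S)\rangle\ge0$.

*Proof.* (i) The vector $w=(T^LSy-Sy)/L$ is an average of vectors of the form $Tz-z$. By Lemma 2.1, $\|w-d(T)\|^2\le\|w\|^2-\|d(T)\|^2$. By commutativity, $\|w\|\le\|T^Ly-y\|/L$.

(ii) Let $z\in C$. Since $I-T$ is monotone,
$$\langle (Ty-y)-(TS^nz-S^nz),\,S^nz-y\rangle\ge0 .$$
Here $\|TS^nz-S^nz\|\le\|Tz-z\|$ and $(S^nz-y)/n\to d(S)$. Hence
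$$\liminf_n\,\langle (Ty-y)-(TS^nz-S^nz),\,d(S)\rangle\ge0 .$$
Averaging over $z=y,Ty,\dots,T^{L-1}y$ gives
$$\liminf_n\Big\langle Ty-y-\frac{T^LS^ny-S^ny}{L},\,d(S)\Big\rangle\ge0 .$$
Apply (i) with $S^n$ in place of $S$ and let $L\to\infty$. □

In the next two lemmas, $\{T_k\}$ is a commuting nonexpansive family satisfying (B). Put $d_k=d(T_k)$, so that $\|d_k\|\le a(x)$, and let
$$\Phi_ky=T_ky-y-d_k,\qquad K=\Big\{\sum_jc_jd_j:\ c_j\ge0,\ \sum_jc_j<\infty\Big\}.$$

**Lemma 3.2.** *For $y,z\in C$ and $c\in K$,*
$$\|\Phi_kz-\Phi_ky\|^2\le4\|c\|\,\|\Phi_ky\|+4\|z-y-c\|^2 .$$

*Proof.* Put $w=\Phi_kz-\Phi_ky$ and $r=z-y-c$. Nonexpansiveness of $T_k$ means that $\|w\|^2\le-2\langle w,c+r\rangle$. Lemma 3.1(ii) gives $\langle\Phi_kz,c\rangle\ge0$. Therefore
$$\|w\|^2\le2\langle\Phi_ky,c\rangle+\tfrac12\|w\|^2+2\|r\|^2,$$
and the assertion follows. □

Fix $x\in C$. For $z\in\Lambda$ with $z\ge0$, write $T^z=\prod_kT_k^{z_k}$, and define the random orbit $X_n=T^{Z_n}x$. By commutativity,
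$$\|T_kT^zx-T^zx\|\le a(x)\quad\text{for all }k\text{ and all }z\ge0.\tag{3.1}$$
In particular, $\|X_n-x\|\le a(x)(\tau_1+\dots+\tau_n)$, so $X_n$ is square integrable.

**Lemma 3.3.** *If $S$ is a finite, possibly empty, product of members of the family, then $E[T_kSX_n-SX_n]\to d_k$ strongly for every $k$.*

*Proof.* Put $g(z)=T_kST^zx-ST^zx$ for $z\ge0$, and $g(z)=0$ otherwise. This function is bounded by (3.1). For fixed $L$, Lemma 2.3 shows that the difference between $Eg(Z_n)$ and
$$\frac1L\sum_{l<L}Eg(Z_n+le_k)=E\,\frac{T_k^LSX_n-SX_n}{L}$$
tends to $0$. By Lemma 3.1(i), the last expression tends to $d_k$ as $L\to\infty$, uniformly in $n$. □

We can now prove the ergodic theorem.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $T_k:C\to C$, $k\ge1$, be commuting nonexpansive mappings satisfying* (B), *with drifts $d_k$. Let $W$ be their W-mapping with weights $0<\lambda_k\le b<1$. Then $d(W)=\sum_k\pi_kd_k$, and for every $x\in C$ and every $k$,*
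$$\lim_{N\to\infty}\frac1N\sum_{n<N}\|T_kW^nx-W^nx-d_k\|^2=0 .\tag{3.2}$$

*Proof.* Put
$$x_n=W^nx,\qquad h_{k,n}=T_kU_{k+1}x_n-x_n,\qquad \Delta_n=E\|X_n-x_n\|^2,$$
$$q_k=\pi_k(1-\lambda_k),\qquad \delta_k=\sum_{j\ge k}\frac{\pi_j}{\pi_k}\,d_j .$$
For fixed $n$, let $Y_k$ have the law of $T_kT_{k+1}\cdots T_\tau X_n$ conditioned on $\tau\ge k-1$. The product is empty when $\tau=k-1$. Then $Y_1$ has the law of $X_{n+1}$. The law of $Y_k$ is the mixture of the laws of $X_n$ and $T_kY_{k+1}$ with weights $1-\lambda_k$ and $\lambda_k$. Put $\xi_{k,n}=E[T_kY_{k+1}]-EX_n$.

First, we prove the comparison inequality
$$\Delta_{n+1}\le\Delta_n+\sum_kq_k\big(\|\xi_{k,n}\|^2-\|h_{k,n}-\xi_{k,n}\|^2\big).\tag{3.3}$$
Let $D_k=E\|Y_k-U_kx_n\|^2$. Abbreviate $\lambda=\lambda_k$, $h=h_{k,n}$ and $z=T_kU_{k+1}x_n$. Since $U_kx_n=x_n+\lambda h=z-(1-\lambda)h$, we have
$$E\|X_n-U_kx_n\|^2=\Delta_n-2\lambda\langle EX_n-x_n,h\rangle+\lambda^2\|h\|^2,$$
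$$E\|T_kY_{k+1}-U_kx_n\|^2\le D_{k+1}+2(1-\lambda)\langle E[T_kY_{k+1}]-z,h\rangle+(1-\lambda)^2\|h\|^2 .$$
Adding these with weights $1-\lambda$ and $\lambda$ gives
$$D_k\le(1-\lambda)\Delta_n+\lambda D_{k+1}+\lambda(1-\lambda)\big(2\langle\xi_{k,n},h\rangle-\|h\|^2\big).$$
The product defining $Y_k$ has at least $j$ factors with probability at most $b^j$. By (3.1) and Lemma 2.2, the sequences $D_k$, $\xi_{k,n}$ and $h_{k,n}$ are therefore bounded in $k$. Multiply the last inequality by $\pi_{k-1}$ and sum over $k$. Since $D_1=\Delta_{n+1}$, we obtain (3.3).

Second, we find the limit of $\xi_{k,n}$. Telescoping and commutativity give
$$\xi_{k,n}=\sum_{j\ge k}\frac{\pi_j}{\pi_k}\,E\big[(T_j-I)T_k\cdots T_{j-1}X_n\big].$$
Each expectation has norm at most $a(x)$ and tends to $d_j$ by Lemma 3.3. Thus $\|\xi_{k,n}\|\le a(x)/(1-b)$, and dominated convergence yields
$$\xi_{k,n}\to\delta_k,\qquad \sum_kq_k\|\xi_{k,n}\|^2\to\sigma^2:=\sum_kq_k\|\delta_k\|^2 .\tag{3.4}$$

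Third, we prove the matching lower bound
$$\liminf_N\Delta_N/N\ge\sigma^2 .\tag{3.5}$$
Put $G_N(j)=E[T_1\cdots T_jX_{N-1}-X_{N-1}]$. By commutativity, $E[X_N\mid\tau_i]=EX_{N-1}+G_N(\tau_i)$ for every $i\le N$. Since $x_N$ is deterministic, Lemma 2.4 gives
$$\Delta_N\ge\mathrm{Var}\,X_N\ge N\,\mathrm{Var}\,G_N(\tau).$$
We have $\|G_N(j)\|\le j\,a(x)$, and $G_N(j)\to d_1+\dots+d_j$ by Lemma 3.3. Hence
$$\mathrm{Var}\,G_N(\tau)\to\mathrm{Var}(d_1+\dots+d_\tau).$$
Let $V_k$ be the variance of $d_k+\dots+d_\tau$ given $\tau\ge k-1$. This sum is zero if $\tau=k-1$. Given $\tau\ge k$, it has mean $\delta_k$ and variance $V_{k+1}$. Consequently,
$$V_k=\lambda_kV_{k+1}+\lambda_k(1-\lambda_k)\|\delta_k\|^2.$$
The $V_k$ are bounded, so $V_1=\sigma^2$. This proves (3.5).

Fourth, we combine these estimates. Since $\Delta_0=0$, summing (3.3) gives
$$\frac1N\sum_{n<N}\sum_kq_k\|h_{k,n}-\xi_{k,n}\|^2\le\frac1N\sum_{n<N}\sum_kq_k\|\xi_{k,n}\|^2-\frac{\Delta_N}{N}.$$
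By (3.4) and (3.5), the upper limit of the right-hand side is at most $0$. Therefore
$$h_{k,n}\Rightarrow\delta_k\quad\text{for every }k.\tag{3.6}$$
In particular, $x_{n+1}-x_n=\lambda_1h_{1,n}\Rightarrow\sum_j\pi_jd_j$. This identifies $d(W)$.

Finally, we prove (3.2). Fix $k$ and put $y_n=U_{k+1}x_n=x_n+\lambda_{k+1}h_{k+1,n}$. Since $\delta_k=d_k+\lambda_{k+1}\delta_{k+1}$, (3.6) gives
$$\Phi_ky_n=h_{k,n}-\lambda_{k+1}h_{k+1,n}-d_k\Rightarrow0 .$$
Choose an integer $L\ge1/\pi_k$. Then
$$c:=L\,d(W)-\lambda_{k+1}\delta_{k+1}=\sum_{j\le k}L\pi_jd_j+\sum_{j>k}\Big(L-\frac1{\pi_k}\Big)\pi_jd_j$$
belongs to $K$, and $x_{n+L}-y_n\Rightarrow c$ by (3.6). Lemma 3.2 shows that $\Phi_kx_{n+L}-\Phi_ky_n\Rightarrow0$. Hence $\Phi_kx_n\Rightarrow0$, which is (3.2). □

The next theorem answers the question of Section 1.

**Theorem 3.5.** *Under the assumptions of Theorem 3.4,*
$$\mathrm{Fix}(W)=\begin{cases}\{x\in C:\ T_kx=x+d_k\ \text{for all }k\},&\text{if }\sum_k\pi_kd_k=0,\\ \emptyset,&\text{otherwise.}\end{cases}$$
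*Every $x\in\mathrm{Fix}(W)$ satisfies*
$$T_1^{n_1}\cdots T_m^{n_m}x=x+n_1d_1+\dots+n_md_m\tag{3.7}$$
*for all $m$ and all integers $n_i\ge0$. If all the drifts vanish, in particular if each $T_k$ has approximate fixed points, then* (1.1) *holds whether or not its right-hand side is empty.*

*Proof.* If $Wx=x$, then $d(W)=0$, and (3.2) says that $T_kx=x+d_k$ for all $k$.

Conversely, suppose that $\Phi_kx=0$ for all $k$. By Lemma 3.2, $T_kz=z+d_k$ for every $z\in C\cap(x+K)$. Induction gives (3.7). Downward induction on $k$ gives
$$U_{n,k}x=x+\sum_{j=k}^n\frac{\pi_j}{\pi_{k-1}}\,d_j .$$
Thus $Wx=x+\sum_j\pi_jd_j$, which completes the proof. □

For the average of finitely many mappings, this rigidity has an exact quantitative form, which needs no convexity of the domain.

**Theorem 3.6.** *Let $D$ be any subset of a real Hilbert space, let $T_1,\dots,T_m:D\to D$ be commuting nonexpansive mappings, and let $x\in D$. For $J\subset\{1,\dots,m\}$, put $f_J=(\prod_{i\in J}T_i)x-x$ and $v_J=\sum_{i\in J}(T_ix-x)$. Then*
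$$\|T_1\cdots T_mx-x\|^2+\sum_{k=2}^m\frac{m}{k(k-1)\binom mk}\sum_{|J|=k}\|f_J-v_J\|^2\le\Big\|\sum_{i=1}^m(T_ix-x)\Big\|^2,\tag{3.8}$$
*with equality when the $T_i$ are isometries. If $x=\frac1m\sum_iT_ix$, then*
$$T_1^{n_1}\cdots T_m^{n_m}x=x+\sum_in_i(T_ix-x)\quad\text{for all integers }n_i\ge0.\tag{3.9}$$

*Proof.* Put $v_i=T_ix-x$, $g_J=f_J-v_J$ and $u_J=\|v_J\|^2-\|f_J\|^2$. For $i\in J$, commutativity and nonexpansiveness of $T_i$ give $\|f_J-v_i\|\le\|f_{J\setminus\{i\}}\|$. Hence
$$u_{J\setminus\{i\}}\le\|v_J-v_i\|^2-\|f_J-v_i\|^2=u_J+2\langle g_J,v_i\rangle .$$
Sum over $i\in J$ and use $2\langle g_J,v_J\rangle=-u_J-\|g_J\|^2$. For $|J|=k$ we obtain
$$\sum_{i\in J}u_{J\setminus\{i\}}+\|g_J\|^2\le(k-1)u_J .$$
Let $\bar u_k$ and $\bar g_k$ be the averages of $u_J$ and $\|g_J\|^2$ over $|J|=k$. Then
$$\frac{\bar u_{k-1}}{k-1}+\frac{\bar g_k}{k(k-1)}\le\frac{\bar u_k}{k}\qquad(2\le k\le m).$$
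Since $\bar u_1=0$, summation proves (3.8). For isometries every step is an equality.

To obtain (3.9), apply (3.8) to the list in which each $T_i$ is repeated $N>\max_in_i$ times. The right-hand side is then zero. □

For finite families with approximate fixed points, a maximum principle takes us beyond Hilbert spaces. A Banach space is 2-uniformly convex if, for some $\kappa>0$,
$$\|(1-t)u+tv\|^2\le(1-t)\|u\|^2+t\|v\|^2-\kappa t(1-t)\|u-v\|^2\tag{3.10}$$
for all $u,v$ and all $t\in[0,1]$. The spaces $L^p$, $1<p\le2$, have this property [17].

**Theorem 3.7.** *Let $C$ be a nonempty convex subset of a 2-uniformly convex Banach space. Let $T_1,\dots,T_m:C\to C$ be commuting nonexpansive mappings, each having approximate fixed points, and let $\lambda_1,\dots,\lambda_m\in(0,1)$. Then $\mathrm{Fix}(W_m)=\bigcap_{k\le m}\mathrm{Fix}(T_k)$.*

*Proof.* The inclusion $\supset$ is clear. Let $W_mx=x$, and put
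$$h_k=T_kU_{m,k+1}x-x,\qquad c=\kappa\sum_{k\le m}\pi_k(1-\lambda_k)\|h_k\|^2 .$$
If $c=0$, then $U_{m,k}x=x$ and $T_kx=x$ for all $k$. Suppose that $c>0$.

For $n\in\mathbb Z^m$ with $n\ge0$, let $\phi(n)=\|T^nx-x\|^2$. We have $\|T^nx-x\|\le\sum_k\|T_k^{n_k}x-x\|$, and $\|T_k^Nx-x\|\le2\|x-y\|+N\|T_ky-y\|$ for every $y\in C$. Thus $\phi(n)=o(|n|^2)$, where $|\cdot|$ is the Euclidean norm.

Call $n$ interior if all its coordinates are positive. For such $n$, (3.10) gives
$$\|T^{n-s_{k-1}}x-U_{m,k}x\|^2\le(1-\lambda_k)\phi(n-s_{k-1})+\lambda_k\|T^{n-s_k}x-U_{m,k+1}x\|^2-\kappa\lambda_k(1-\lambda_k)\|h_k\|^2 .$$
Multiplying by $\pi_{k-1}$ and summing, we get
$$\phi(n)\le\sum_{k=0}^mw_k\phi(n-s_k)-c,$$
where $w_k=\pi_k-\pi_{k+1}$ for $k<m$ and $w_m=\pi_m$. These weights sum to $1$, and $\sum_kw_ks_k=\bar s:=(\pi_1,\dots,\pi_m)$.

Let $Q(n)$ be the squared Euclidean distance from $n$ to the line $\mathbb R\bar s$. Then $\sum_kw_kQ(n-s_k)\le Q(n)+m$. Hence the function
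$$\psi(n)=\phi(n)+\frac c2\,n_1-\frac c{2m}\,Q(n)$$
satisfies $\psi(n)\le\sum_kw_k\psi(n-s_k)$ at interior points. Since $w_0<1$, it follows that $\psi(n)\le\max_{k\ge1}\psi(n-s_k)$ there. By induction, $\psi$ does not exceed its supremum over the non-interior points.

All coordinates of $\bar s$ are positive, so $Q(n)\ge c'|n|^2$ at non-interior points, for some $c'>0$. Therefore $\psi$ is bounded above. But for $n=(\lceil N\pi_k\rceil)_{k\le m}$ we have $Q(n)\le m$, so $\psi(n)\to\infty$ as $N\to\infty$. This is a contradiction. □

**Remark 3.8.** (i) Taking $T_k=I$ for $k>m$ gives Theorems 3.4 and 3.5 for $W_m$.

(ii) For $m=2$, inequality (3.8) is a consequence of Euler's quadrilateral identity. For general $m$, it contains the estimate
$$\sum_{i<j}\|T_iT_jx-T_ix-T_jx+x\|^2\le(m-1)\Big\|\sum_i(T_ix-x)\Big\|^2,$$
in which no distance to a fixed point appears.

(iii) We have not decided whether the Cesàro averaging in (3.2) can be removed, or whether Theorem 3.7 holds in every strictly convex space. Example 5.3 shows that its analogue for averages fails in that generality.

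## 4. Applications

In this section $H$ is infinite dimensional, as in [5], and the data are the following.

- The mapping $f:H\to H$ is a Meir–Keeler contraction: for each $\varepsilon>0$ there is $\delta>0$ such that $\varepsilon\le\|x-y\|<\varepsilon+\delta$ implies $\|f(x)-f(y)\|<\varepsilon$.
- The linear operator $A$ is self-adjoint, with $\|A\|\le1$ and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma\le\bar\gamma$.
- The mapping $F:C\to H$ satisfies $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ for some $\alpha>0$.
- The operators $B$ and $G$ are maximal monotone, with domains in $C$.
- The parameters $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$.

For fixed $0<\rho<2\alpha$ and $\eta>0$, put
$$R=(I+\rho B)^{-1}(I-\rho F)(I+\eta G)^{-1},$$
$$\Omega=(F+B)^{-1}0\cap G^{-1}0,\qquad\Gamma=\Omega\cap\bigcap_k\mathrm{Fix}(T_k).$$
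The mapping $R:H\to C$ is nonexpansive. Equation (1.2) has a unique solution whether or not $\Gamma$ is empty [5, Lemmas 2.7 and 3.2].

**Lemma 4.1.** [5, Theorems 3.3 and 3.5] *If $\Gamma\ne\emptyset$, then the sequences* (1.2) *and* (1.3) *converge strongly to the unique $\omega\in\Gamma$ such that $\langle(A-\gamma f)\omega,z-\omega\rangle\ge0$ for all $z\in\Gamma$.*

For commuting data with approximate fixed points, the algorithms also detect whether $\Gamma$ is empty.

**Theorem 4.2.** *With the above data, suppose that $\Omega\neq\emptyset$, that the nonexpansive mappings $R|_C,T_1,T_2,\dots$ commute, that* (B) *holds, and that each $T_k$ has approximate fixed points. Then exactly one of the following occurs.*

(i) *$\Gamma\ne\emptyset$, and both* (1.2) *and* (1.3) *converge strongly to $\omega$.*

(ii) *$\Gamma=\emptyset$, the sequence* (1.2) *satisfies $\|x_n\|\to\infty$, and the sequence* (1.3) *is unbounded.*

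*Proof.* By Lemma 4.1, it suffices to prove that $\Gamma\ne\emptyset$ if $\{x_n\}$ has a bounded subsequence or $\{z_n\}$ is bounded.

First, we show that $V=WR$ has a fixed point. Along a bounded subsequence of $\{x_n\}$, equation (1.2) and Lemma 2.2 give $x_n-Vx_n\to0$, so Lemma 2.5(i) applies. If $\{z_n\}$ is bounded, then
$$z_{n+1}=\beta_nz_n+(1-\beta_n)Vz_n+o(1).$$
Let $p$ minimize $r(y)=\limsup_n\|z_n-y\|$, and let $\beta=\limsup_n\beta_n$. From
$$\|z_{n+1}-Vp\|\le\beta_n\|z_n-Vp\|+(1-\beta_n)\|z_n-p\|+o(1)$$
and $r(p)\le r(Vp)$, we obtain $r(Vp)\le\beta r(Vp)+(1-\beta)r(p)$. Hence $Vp=p$ by Lemma 2.5(ii).

Second, we produce a point of $\Gamma$. If $Vp=p$, then $y=Rp$ is fixed by $(1-b)I+bRW$. This is the W-mapping of the family $R|_C,T_1,T_2,\dots$ with weights $b,\lambda_1,\lambda_2,\dots$. All its members have zero drift, since $R$ fixes the points of $\Omega$. By Theorem 3.5, $Ry=y$ and $T_ky=y$ for all $k$.

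Take $z\in\Omega$ and put $u=(I+\eta G)^{-1}y$. Firm nonexpansiveness of the resolvent gives
$$\|y-z\|^2=\|Ry-z\|^2\le\|u-z\|^2\le\|y-z\|^2-\|u-y\|^2 .$$
Thus $u=y$ and $y=(I+\rho B)^{-1}(I-\rho F)y$. Therefore $y\in\Gamma$. □

For the pure fixed point problem, take $F=0$ and let $B=G$ be the normal cone operator of $C$. Then $\Omega=C$ and $R|_C=I$, so the assumptions on $\Omega$ and $R$ hold automatically.

## 5. Examples

The first example illustrates Theorem 4.2(ii).

**Example 5.1.** Let $C=H=\ell^2$, and let $T_k$ replace the $k$th coordinate by $1$. These projections commute and satisfy (B). Every finite subfamily has a common fixed point, but the whole family has none. Take $F=B=G=0$, $f=0$, $A=I$, $\lambda_k=\frac12$ and $\alpha_n=\frac1{n+1}$. The $k$th coordinate of the solution of (1.2) is $n/(n+2^k)$ for $k\le n$, and $0$ for $k>n$. Hence $\|x_n\|^2=\log_2n+O(1)$.

The second example shows that a common approximate fixed point sequence cannot replace commutativity in Theorem 3.5.

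**Example 5.2.** Let $u_0,u_1,\dots$ be orthonormal in $H$, and put
$$T_1(\lambda_2u_0)=0,\qquad T_20=u_0,\qquad T_1(nu_n)=T_2(nu_n)=(n-\tfrac1n)u_n\quad(n\ge1).$$
Since $(n-\frac1n)^2+1\le n^2$, both mappings are nonexpansive where defined. Extend them to $H$ by Kirszbraun's theorem [9], and let $T_k=I$ for $k\ge3$. Then $\sup_k\|T_k(nu_n)-nu_n\|\to0$, so all the drifts vanish. Nevertheless, $W0=0$ and $T_20\ne0$.

The last example shows that (3.9) is not a consequence of strict convexity.

**Example 5.3.** *There are three commuting nonexpansive self-mappings of a bounded closed convex subset of a strictly convex Banach space such that their average has a fixed point, although none of the three has one.*

Let $X=c_0(\{0,1,2,3\}\times\{0,1,2,\dots\})$ and $C=\{y:\|y\|_\infty\le2\}$. Put $|y|_l=\max_j|y_{j,l}|$ and $|y|_{-1}=0$. With $q=\frac34$, let
$$\theta_l=1-\frac{q^l}{1000},\qquad r_l=1+\frac{q^l}{20},\qquad a_l=\frac35q^l,$$
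$$\nu_l(y)=\max_{k\ge\max(0,\,l-20)}\frac{|y|_k}{r_k},\qquad s(y)=\max\{0,1-\nu_0(y)\}.$$
For $i,j\in\{1,2,3\}$, define
$$(T_iy)_{0,l}=\theta_l|y|_{l-1},\qquad (T_iy)_{j,l}=\min\big\{\theta_l\nu_l(y)+2a_l,\ \theta_l(1\pm s(y))-a_l\big\},$$
with the sign $+$ if $j=i$ and $-$ otherwise. The minimum lies between $-a_l$ and $\min\{2,\nu_l(y)+2a_l\}$, and $\nu_l(y)\to0$. Hence $T_iC\subset C$. At $y=0$, the minimum equals $2a_l$ for $j=i$ and $-a_l$ for $j\ne i$. Thus the points $T_i0$ are distinct and have average $0$.

First, we show that $s(T_iy)=0$ for every $y$. Write $s=s(y)$, and let the maximum defining $\nu_0(y)$ be attained at $k$.

Case 1. $s\le q^{k+21}$. Since $q^{21}<0.003$,
$$(T_iy)_{0,k+1}\ge\theta_{k+1}(1-s)r_k\ge r_k-\frac{q^k}{80}=r_{k+1}.$$

Case 2. $q^{l+1}<s\le q^l$ with $0\le l\le k+20$. Then $\nu_l(y)=1-s$, and
$$(T_iy)_{i,l}=\theta_l+\min\{2a_l-\theta_ls,\ \theta_ls-a_l\}\ge\theta_l+\frac{q^l}{10}\ge r_l .$$

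In both cases $\nu_0(T_iy)\ge1$, as claimed. Consequently, $T_iT_jy$ does not depend on $i$. It depends on $T_jy$ only through the numbers $|T_jy|_l$, which do not depend on $j$. So the three mappings commute.

Second, we choose the norm. Put
$$N(y)=\Big(\sum_{j,l}2^{-l-3}y_{j,l}^2\Big)^{1/2},\qquad \|y\|=\max_l\{|y|_l+(1-\theta_l)N(y)\}.$$
We have $N(y)\le\|y\|_\infty\le\|y\|\le2\|y\|_\infty$, and the maximum is attained because its terms tend to $0$. Therefore $\|y+z\|=\|y\|+\|z\|$ forces $N(y+z)=N(y)+N(z)$, and $\|\cdot\|$ is strictly convex. Each coordinate of $T_i$ at level $l$ is $\theta_l$-Lipschitz for $\|\cdot\|_\infty$. Hence
$$\|T_iy-T_iz\|\le\|y-z\|_\infty\le\|y-z\|.$$

Finally, a fixed point $p$ of one $T_i$ would satisfy $s(p)=0$, so it would be fixed by all three. Strict convexity would then give
$$\|p\|=\Big\|\frac13\sum_i(p-T_i0)\Big\|<\max_i\|p-T_i0\|\le\|p\|,$$
which is impossible.
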